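\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\spn}{span}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Completeness of the proper orthogonal decomposition modes of a generic Navier--Stokes trajectory}
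\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locke and Singler proved that uniformly bounded proper orthogonal decomposition (POD) projections converge on the whole space when all POD eigenvalues of the data are nonzero. We ask whether a solution of a nonlinear PDE satisfies this hypothesis. A solution of the Stokes equations on a torus, a square, or a disc never does. We prove that a generic solution of the Navier--Stokes equations does. We work in two or three dimensions, on the torus or on a bounded Lipschitz domain with no-slip conditions and $H^2$ Stokes regularity. The viscosity is any positive number, and the force is steady, smooth, and possibly zero. For a dense $G_\delta$ set of $H^1$ initial velocities, one strong solution, observed on any time window inside its interval of existence, has no zero POD eigenvalue. Its POD modes are complete in the solenoidal $L^2$ and $H^1$ spaces. On the torus, $H^1$ can be replaced by $H^s$ for any integer $s\ge1$, and we construct an explicit field such that adding any nonzero multiple of it to any smooth initial velocity gives completeness. For finitely many independent linear measurements of the flow, the POD eigenvalues are also almost surely nonzero for nondegenerate Gaussian initial data.
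\end{abstract}

\section{Introduction}

Proper orthogonal decomposition (POD) extracts an orthonormal family of modes from solution data, and the leading modes serve as a Galerkin basis for a reduced order model. The Navier--Stokes equations are one of its main applications \cite{HLBR,KV}. The modes are optimal for the data that produced them. In practice they are also used to approximate other fields, such as new initial conditions or solutions at other parameter values. For this purpose one would like to know that the modes are complete.

Pointwise convergence theorems for POD projections obtain completeness from a hypothesis on the data. Singler \cite[Proposition 5.5]{Singler} assumed that all POD singular values are nonzero. Locke and Singler \cite[Theorem 6.5]{LS} weakened this to the assumption that all POD \emph{eigenvalues} are nonzero, allowed non-orthogonal projections, and studied how the assumption passes from data $w$ to data $Lw$ for a linear operator $L$. Neither work verifies the assumption for a solution of a PDE. This leads to the following question.
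\begin{quote}
\emph{Can a single trajectory of an autonomous nonlinear PDE have all of its POD eigenvalues nonzero? If so, is this typical?}
\end{quote}

For self-adjoint linear parabolic equations the answer is classical. A trajectory contains at most one direction from each eigenspace, so completeness requires a simple spectrum; this is the multiplicity obstruction familiar from control theory \cite{Fattorini}. The Stokes spectrum is simple on generic planar domains \cite{OZ}, but not on the torus, the square, or the disc. On these domains every Stokes solution misses infinitely many directions.

We show that the Navier--Stokes nonlinearity removes the obstruction. Under the assumptions of Section~\ref{sec:assume}, a Baire generic initial velocity produces a trajectory that lies in no closed affine hyperplane of the phase space. All of its POD eigenvalues are then nonzero, however short the time window. No condition on the Stokes spectrum is needed, and the result includes unforced flows of arbitrarily small amplitude. On the torus we also give explicit initial velocities with this property.

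We know of no earlier result of this kind for a nonlinear PDE. The nearest results concern two other situations. Agrachev and Sarychev \cite{AS} proved that the nonlinearity spreads a low-dimensional control over the whole phase space, and Agrachev, Kuksin, Sarychev, and Shirikyan \cite{AKSS} proved that finite dimensional projections of randomly forced flows have densities. These theorems concern families of solutions driven by time dependent forces, whereas we have one solution and a fixed steady force. In the opposite direction, flows on finitely many Fourier modes, which have finitely many nonzero POD eigenvalues, are classified in \cite{EHS,KY}.

The proof uses a known mechanism: high frequency waves in the initial data create a low frequency flow as they decay. Bourgain and Pavlovi\'c \cite{BP} used it to prove norm inflation. Coiculescu and Palasek \cite{CP} used lacunary initial data and a Nash decomposition of the Reynolds stress \cite{Nash,DS} to prescribe the created flow, and our waves follow that idea. Here, however, the waves must be small, so the created flow is far smaller than both the waves and the background solution. The main new step is a fixed linear combination of snapshots that cancels these larger terms and retains the created flow. With no-slip conditions, interior waves can miss finitely many directions, and we recover those by a separate argument.

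Section~\ref{sec:background} collects background material, and Section~\ref{sec:main} gives the assumptions, an overview, and the Stokes example. The snapshot combination is constructed in Section~\ref{sec:extract}. We prove the completeness theorems in Section~\ref{sec:complete} and apply them to POD in Section~\ref{sec:pod}.

\section{Background}\label{sec:background}

All spaces are real unless stated otherwise. We write $(a\otimes b)_{il}=a_ib_l$, and $(\dv G)_i=\sum_l\partial_lG_{il}$ for a matrix field $G$.

\subsection{Continuous POD}

Let $X$ be a separable Hilbert space, let $\cO$ be an open interval, and let $w\in L^2(\cO;X)$. The POD operator $K:L^2(\cO)\to X$ and its adjoint are
\[
K\theta=\int_\cO\theta(t)w(t)\,dt,\qquad (K^*x)(t)=(x,w(t))_X .
\]
The \emph{POD eigenvalues} of $w$ are the eigenvalues of the compact operator $KK^*$ on $X$. By the \emph{POD modes} $\varphi_1,\varphi_2,\dots$ we mean orthonormal eigenvectors for the positive eigenvalues, taken in decreasing order. Since $\ker KK^*=\ker K^*$, all POD eigenvalues are nonzero exactly when
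\begin{equation}\label{eq:ker}
(x,w(t))_X=0\ \text{ for a.e.\ }t\in\cO\quad\Longrightarrow\quad x=0 .
\end{equation}

We use the following case of \cite[Theorem 6.5]{LS}.

\begin{theorem}[Locke and Singler]\label{thm:LS}
Let $Y$ be a separable Hilbert space continuously embedded in $X$, and let $w\in L^2(\cO;Y)$. The POD modes computed in $X$ belong to $Y$. Let $\Pi_r^Y:Y\to Y$ be uniformly bounded projections onto $\spn\{\varphi_k\}_{k=1}^r$. If all POD eigenvalues of $w$ computed in $Y$ are nonzero, then $\Pi_r^Yy\to y$ in $Y$ for every $y\in Y$.
\end{theorem}

\subsection{The Navier--Stokes Equations}

Let $d\in\{2,3\}$, and let $\Omega$ be the torus $\mathbb T^d=(\R/2\pi\mathbb Z)^d$ or a bounded domain in $\R^d$. Let $\cV$ be the space of smooth divergence free fields that have mean zero (on the torus) or compact support (on a domain). Let $H$ and $V$ be its closures in $L^2$ and $H^1$, let $\PP$ be the $L^2$ orthogonal projection onto $H$, and let $A$ be the Stokes operator. We write $(\cdot,\cdot)$ for the $L^2$ inner product and set
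\[
V^j=\mathcal D(A^{j/2}),\qquad \|u\|_j=\|A^{j/2}u\|_{L^2},\qquad B(a,b)=\PP(a\cdot\nabla b).
\]
Thus $V^0=H$ and $V^1=V$. The Navier--Stokes equations are
\begin{equation}\label{eq:NS}
u'+\nu Au+B(u,u)=f,\qquad u(0)=u_0 .
\end{equation}
See \cite{CF} for the basic theory.

\section{Main Assumptions, Notation, and New Results}\label{sec:main}

\subsection{Assumptions and Notation}\label{sec:assume}

\begin{quote}
\textbf{Main assumption:} The viscosity $\nu$ is positive, the force $f\in H\cap C^\infty(\Omega)$ is independent of time, and we are in one of two cases.

\emph{Periodic case:} $\Omega=\mathbb T^d$, and $s\geq1$ is any fixed integer.

\emph{No-slip case:} $\Omega$ is a bounded connected Lipschitz domain with $\mathcal D(A)\subset H^2(\Omega)^d$, and $s=1$.
\end{quote}
This assumption is in force in every statement below. The no-slip case includes smooth domains \cite{CF} and convex polygons \cite{KO}.

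For $0\le j\le s+1$, the norm $\|\cdot\|_j$ is equivalent to the $H^j$ norm on $V^j$. Moreover,
\begin{equation}\label{eq:B}
\|B(a,b)\|_{s-1}+\|B(b,a)\|_{s-1}\le C\|a\|_{s+1}\|b\|_s,\qquad
\|B(b,b)\|_{s-1}\le C\|b\|_s^{3/2}\|b\|_{s+1}^{1/2}.
\end{equation}
For $s=1$ these follow from the H\"older and Sobolev inequalities, and for $s\ge2$ from the algebra property of $H^s$. Each $u_0\in V^s$ has a unique maximal strong solution on an interval $[0,T_*(u_0))$, which continues as long as $\|u\|_s$ stays bounded. For $T<T_*(u_0)$ it belongs to
\[
E_T=L^2(0,T;V^{s+1})\cap H^1(0,T;V^{s-1})\subset C([0,T];V^s).
\]
We never need global existence. The next two lemmas are standard, and short proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:reg}
For each $T>0$ the set $\{u_0\in V^s:T_*(u_0)>T\}$ is open. On it the map $u_0\mapsto u\in E_T$ is real analytic, with derivative given by the linearized equation. Each solution is real analytic from $(0,T_*)$ into $V^s$, is $C^\infty$ from $(0,T_*)$ into $V^{s+1}$, and is smooth on $(0,T_*)\times\Omega$.
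\end{lemma}

\begin{lemma}\label{lem:stab}
There are $c,C>0$, depending only on $\Omega,s,\nu$, with the following property. Let $T\le1$, let $\tilde u\in E_T$ satisfy $\int_0^T\|\tilde u\|_{s+1}^2\,dt\le1$, and put $\rho=\tilde u'+\nu A\tilde u+B(\tilde u,\tilde u)-f$. If
\[
\mathcal E:=\|u_0-\tilde u(0)\|_s+\|\rho\|_{L^2(0,T;V^{s-1})}\le c,
\]
then $T_*(u_0)>T$ and $\|u(t)-\tilde u(t)\|_s\le C\mathcal E$ on $[0,T]$.
\end{lemma}

\begin{definition}
For $u_0\in V^s$, let $W(u_0)$ be the closure in $V^s$ of
\[
\spn\{u(t)-u_0:0<t<T_*(u_0)\}.
\]
We call $u_0$ \emph{spanning} if $W(u_0)=V^s$. A \emph{window} is an interval $\cO=(t_1,t_2)$ with $0\le t_1<t_2<T_*(u_0)$.
\end{definition}

Analyticity in time and continuity at $t=0$ show that, for every window $\cO$ and every bounded linear functional $g$ on $V^s$,
\begin{equation}\label{eq:const}
g(u(t))\text{ is constant on }\cO\quad\Longleftrightarrow\quad g\text{ vanishes on }W(u_0).
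\end{equation}
Our POD data is $w=u-\bar u$ on a window, where $\bar u\in V^s$ is any fixed field. The usual choices are zero and the time average of $u$.

\subsection{An Overview of the New Results}

The main result, Theorem~\ref{thm:generic}, is that the spanning initial velocities form a dense $G_\delta$ subset of $V^s$. In the periodic case, Theorem~\ref{thm:explicit} gives an explicit lacunary series $b\in V^{s+2}$, independent of $\nu$ and $f$, such that
\[
U_0+\eta b\ \text{ is spanning for every }U_0\in\cV\text{ and every }\eta\ne0 .
\]

For a spanning initial velocity, the data $Lw$ has no zero POD eigenvalue whenever $L$ is bounded on $V^s$ and has dense range. Consequently, uniformly bounded POD projections converge on all of $V^s$ (Corollary~\ref{cor:pod}). For a fixed $L$ onto a finite dimensional space, the conclusion about eigenvalues holds on an open dense set and almost surely (Theorem~\ref{thm:as}).

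\subsection{A Brief Example}

The nonlinear term is essential for these results.

\begin{proposition}\label{prop:stokes}
Let $u_1,\dots,u_m$ solve the Stokes equations $u'+\nu Au=f$. If infinitely many eigenvalues of $A$ have multiplicity greater than $m$, then an infinite dimensional subspace of $H$ is orthogonal to $u_j(t)-\bar u$ for all $j$ and $t$. This applies for every $m$ on the torus, and for $m=1$ on a square or a disc.
\end{proposition}

\begin{proof}
Let $u_\infty=(\nu A)^{-1}f$. In each eigenspace of dimension greater than $m$, choose a nonzero vector orthogonal to all $u_j(0)-u_\infty$. It is orthogonal to all $u_j(t)-u_\infty$. Now intersect the span of these vectors with $(u_\infty-\bar u)^\perp$.

On the torus the multiplicities are unbounded, since $k_1^2+k_2^2=5^n$ has $4(n+1)$ integer solutions. On a square or a disc, the quarter turn $\mathcal Q$ commutes with $A$. The subspace on which $\mathcal Q^2=-I$ is infinite dimensional and invariant under $A$. The eigenspaces of $A$ in it carry the complex structure $\mathcal Q$, so they have even dimension.
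\end{proof}

For example, take $f=0$ and $u_0=\eta b$ on the torus. As $\eta\to0$, the rescaled solution $u/\eta$ tends to a Stokes solution, for which zero is a POD eigenvalue of infinite multiplicity. Yet for every $\eta\neq0$ there is no zero POD eigenvalue.

\section{Extracting a Prescribed Field from Snapshots}\label{sec:extract}

Let
\[
\cV_0=\spn\{\partial_j\psi:\psi\in\cV,\ 1\le j\le d\}\subset\cV .
\]
In this section we show that a small perturbation of a smooth solution places a given $\phi\in\cV_0$ close to the span of the snapshots.

\subsection{Oscillatory Initial Data}\label{sec:waves}

Each $\phi=\sum_j\partial_j\psi^j\in\cV_0$ equals $\dv R$ for a smooth, compactly supported, symmetric matrix field $R$. For instance, take $R_{il}=\psi^l_i+\psi^i_l$. Fix any such $R$. Choose $\chi\in C_c^\infty(\Omega)$ equal to one on the support of $R$, and let $Q$ be the support of $\chi$. On the torus take $\chi=1$.

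Let $\cZ\subset\mathbb Z^d$ consist of the vectors with exactly two nonzero entries, of absolute values $3$ and $4$. Then
\begin{equation}\label{eq:parity}
|k|^2=25,\qquad |k+k'|^2=50+2k\cdot k'\ne25\qquad(k,k'\in\cZ).
\end{equation}
Let $e_k=e_{-k}$ be a unit vector perpendicular to $k$ in the coordinate plane containing $k$. Within one coordinate plane, the matrices $25\,e_k\otimes e_k$ are
\[
\begin{pmatrix}16&\pm12\\ \pm12&9\end{pmatrix},\qquad
\begin{pmatrix}9&\pm12\\ \pm12&16\end{pmatrix}.
\]
Hence the matrices $e_k\otimes e_k$, $k\in\cZ$, span the symmetric matrices, and their sum is $4(d-1)I$. Fix linear functionals $\ell_k=\ell_{-k}$ such that $G=\sum_k\ell_k(G)\,e_k\otimes e_k$ for every symmetric $G$. For a constant $\Lambda\geq1+\max_{k,x}|\ell_k(R(x))|$, define the smooth functions $\alpha_k=\chi\,(\Lambda+\ell_k(R))^{1/2}$. They satisfy
\begin{equation}\label{eq:nash}
\sum_{k\in\cZ}\alpha_k^2\,e_k\otimes e_k=R+4(d-1)\Lambda\chi^2I .
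\end{equation}

The skew matrices $S_k=\frac1{25}\alpha_k(e_k\otimes k-k\otimes e_k)$ satisfy $S_kk=\alpha_ke_k$ and $S_{-k}=-S_k$. For a positive integer $N$, define
\begin{equation}\label{eq:beta}
\beta_N[R]=\frac1N\sum_{k\in\cZ}\dv\big(S_k\sin(Nk\cdot x)\big)
=\sum_{k\in\cZ}\Big(\alpha_ke_k-\frac iN\dv S_k\Big)e^{iNk\cdot x}.
\end{equation}
This is the divergence of a compactly supported skew matrix field, so it belongs to $\cV$. Also $\|\beta_N[R]\|_{H^j}\le C_jN^j$. We use the parameters
\[
p=s+3,\qquad \eps=\frac1N,\qquad \delta=\eta\eps^p,\qquad h=\frac{\eps^2}{25\nu},
\]
where $\eta\neq0$ is fixed. The number $h$ is the viscous decay time of the waves.

\begin{theorem}\label{thm:extract}
Fix $\phi$, $R$, $\chi$, $\Lambda$, and $\eta$ as above. There are integers $J$ and $m$, real numbers $c_0,\dots,c_J$ with sum zero, and a constant $C$ with the following property.

Let $\Theta\ge1$, and let $U$ be a strong solution of the Navier--Stokes equations that is smooth on $[0,1/\Theta]\times\Omega$ and satisfies
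\begin{equation}\label{eq:Theta}
\|U\|_{C^m([0,1/\Theta];V^{s+1})}+\|U\|_{C^m([0,1/\Theta]\times Q)}\le\Theta .
\end{equation}
If $N\ge C\Theta^C$ and $u_0\in V^s$ satisfies
\begin{equation}\label{eq:init}
\big\|u_0-U(0)-\delta\beta_N[R]\big\|_s\le N^{-2p-3},
\end{equation}
then $T_*(u_0)>Jh$ and
\[
\Big\|\frac{2}{\delta^2h}\sum_{j=0}^Jc_ju(jh)-\phi\Big\|_s\le\frac{C\Theta^C}{N}.
\]
In particular, $\operatorname{dist}_{V^s}(\phi,W(u_0))\le C\Theta^C/N$.
\end{theorem}

\begin{remark}
In the time variable $\tau=t/h$, the background $U$ is nearly a polynomial, the waves decay like $e^{-\tau}$, and their Reynolds stress decays like $e^{-2\tau}$. The coefficients $c_j$ separate these rates. The interaction of the waves with $U$ is much larger than the term we want, so it has to be expanded to high order.
\end{remark}

\subsection{Wave Packet Expansions}

For the rest of this section, $O(\gamma)$ denotes a quantity bounded by $C\Theta^C|\gamma|$ uniformly for $0\le\tau\le J$, where $C$ is independent of $U$, $\Theta$, $N$, and $u_0$. We always take $N$ large enough that $Jh\le1/\Theta$. The expansions below do not depend on $J$ or $m$. We construct them first, then choose $J$, and finally take $m$ large enough to cover the finitely many derivatives of $U$ that are used.

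Let $\Sigma\subset(0,\infty)$ be finite. An \emph{amplitude with rates in $\Sigma$} is a finite sum of terms
\[
\eps^n\tau^je^{-\mu\tau}a(x),\qquad n,j\in\{0,1,2,\dots\},\quad\mu\in\Sigma .
\]
Here each $a$ is a polynomial in finitely many derivatives of $U$ at $t=0$, whose coefficients are smooth complex vector or matrix fields supported in $Q$. The list of terms and these coefficients must be independent of $U$ and $N$. For an amplitude $a$, a fixed $q\in\mathbb Z^d$, and $j\le s+1$, we have $\|ae^{iNq\cdot x}\|_{H^j}=O(\eps^{-j})$.

In the variable $\tau$, the linearization about $U$ is $\PP\cL$, where
\[
\cL v=\partial_\tau v-\frac{\eps^2}{25}\Delta v+h\dv(U\otimes v+v\otimes U),\qquad U=U(h\tau,x).
\]
Put $D_q=iq+\eps\nabla$, so that $\eps\nabla(ae^{iNq\cdot x})=(D_qa)e^{iNq\cdot x}$. We write $D_q\cdot{}$ for the corresponding divergence. The next lemma is a WKB construction of the usual kind; compare \cite{LH}. What matters for us is the exact form of its dependence on $\tau$.

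\begin{lemma}\label{lem:wkb}
Let $q\in\mathbb Z^d\setminus\{0\}$ and $\mu_q=|q|^2/25$. Let $F$ be a vector amplitude with rates in $\Sigma$, where $\Sigma$ may be empty if $F=0$. Let $a^{\rm in}$ be a polynomial in $\eps$ whose coefficients are fixed smooth fields supported in $Q$, with $D_q\cdot a^{\rm in}=0$. Then there is an amplitude $\hat a$ with rates in $\Sigma\cup\{\mu_q\}$ such that the real and imaginary parts of $\hat ae^{iNq\cdot x}$ lie in $\cV$ for each $\tau$, and
\begin{equation}\label{eq:wkb}
\big\|\PP\big(\cL(\hat ae^{iNq\cdot x})-Fe^{iNq\cdot x}\big)\big\|_{s-1}
+\big\|(\hat a|_{\tau=0}-a^{\rm in})e^{iNq\cdot x}\big\|_{H^s}=O(\eps^{p+4}).
\end{equation}
The construction has the following properties.
\begin{enumerate}
\item If $a^{\rm in}=0$, then $\hat a|_{\tau=0}=0$.
\item Replacing $(q,F,a^{\rm in})$ by $(-q,\overline F,\overline{a^{\rm in}})$ replaces $\hat a$ by its complex conjugate.
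\item If $F=0$, then $\hat a|_{\eps=0}=e^{-\mu_q\tau}a^{\rm in}|_{\eps=0}$. Also, replacing $(q,a^{\rm in}(\eps))$ by $(-q,a^{\rm in}(-\eps))$ replaces $\hat a(\eps)$ by $\hat a(-\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $D=D_q$ and $D^2=-|q|^2+2i\eps\,q\cdot\nabla+\eps^2\Delta$. Then
\[
e^{-iNq\cdot x}\cL(ae^{iNq\cdot x})=\partial_\tau a-\tfrac1{25}D^2a+\eps\mathcal Ma,
\qquad \mathcal Ma=\tfrac1{25\nu}D\cdot(U\otimes a+a\otimes U).
\]
We first work with formal power series in $\eps$. Replace $U(h\tau)$ by its Taylor series at $t=0$, which is a series in $\eps^2\tau$. Since $q\ne0$, the operator $D^2$ has a formal inverse, given by a Neumann series whose coefficients are constant coefficient differential operators. Consider
\begin{equation}\label{eq:formal}
\partial_\tau a-\tfrac1{25}D^2a+\eps\mathcal Ma+D\pi=F,\qquad
\pi=(D^2)^{-1}D\cdot(F-\eps\mathcal Ma),\qquad a|_{\tau=0}=a^{\rm in}.
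\end{equation}
For $a=\sum_n\eps^na_n$, the equation at order $n$ has the form $\partial_\tau a_n+\mu_qa_n=r_n$. The right side $r_n$ is obtained from the coefficients of $F$ and from $a_0,\dots,a_{n-1}$ by differentiating in $x$ and multiplying by powers of $\tau$ and derivatives of $U$ at $t=0$. Solving this ODE preserves the class of polynomials times exponentials with rates in $\Sigma\cup\{\mu_q\}$, also when $\mu_q\in\Sigma$. By induction, \eqref{eq:formal} has a unique formal solution, and each $a_n$ is an amplitude with these rates.

Applying $D\cdot{}$ to \eqref{eq:formal} gives $\partial_\tau(D\cdot a)=\frac1{25}D^2(D\cdot a)$ with zero initial value. Hence $D\cdot a=0$ at every order. The skew matrix series
\[
S_{il}=(D^2)^{-1}(D_la_i-D_ia_l),
\]
in which the subscripts denote components, therefore satisfies $D\cdot S=a$. Let $M=p+s+3$, let $S^M$ and $\pi^M$ be the truncations after order $\eps^M$, and define $\hat a=D\cdot S^M$. Then $\hat a$ agrees with $a$ through order $M$, and
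\[
\hat ae^{iNq\cdot x}=\eps\dv(S^Me^{iNq\cdot x})
\]
has real and imaginary parts in $\cV$.

Now consider $\partial_\tau\hat a-\frac1{25}D^2\hat a+\eps\mathcal M\hat a+D\pi^M-F$. If $U(h\tau)$ is replaced by its Taylor polynomial of degree $M$, this is an amplitude divisible by $\eps^{M+1}$. The Taylor remainder contributes $O(h^{M+1})$ in $C^s(Q)$. The difference $\hat a|_{\tau=0}-a^{\rm in}$ is also divisible by $\eps^{M+1}$. After multiplication by $e^{iNq\cdot x}$, both expressions are $O(\eps^{M+1-s})=O(\eps^{p+4})$ in $H^s$. The term $(D\pi^M)e^{iNq\cdot x}$ is a gradient, and $\PP$ is bounded from $H^{s-1}$ to $V^{s-1}$. This proves \eqref{eq:wkb}.

Property 1 holds because $\hat a$ is obtained from $a$ by linear operations that do not involve $\tau$. Property 2 follows by conjugating \eqref{eq:formal}. If $F=0$, then $r_0=0$, which gives the leading term in property 3. Finally, the substitution $(q,\eps)\mapsto(-q,-\eps)$ changes the sign of $D$ and preserves $D^2$, $\eps\mathcal M$, and the Taylor series of $U$. It therefore changes the signs of $\pi$ and $S$, and it preserves \eqref{eq:formal} and the formula for $\hat a$.
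\end{proof}

\subsection{The Snapshot Combination}

\begin{proof}[Proof of Theorem~\ref{thm:extract}]
\emph{Step 1: the linear terms.}
For $k\in\cZ$, apply Lemma~\ref{lem:wkb} with $q=k$, $F=0$, and
\[
a^{\rm in}=\alpha_ke_k-i\eps\dv S_k=D_k\cdot(-iS_k).
\]
The condition $D_k\cdot a^{\rm in}=0$ holds because $S_k$ is skew. Call the result $\hat a^k$; its only rate is $1$. The field $v=\sum_k\hat a^ke^{iNk\cdot x}$ is real by property 2, and by \eqref{eq:beta} and \eqref{eq:wkb},
\begin{equation}\label{eq:v}
\|\PP\cL v\|_{s-1}+\|v(0)-\beta_N[R]\|_s=O(\eps^{p+4}).
\end{equation}

\emph{Step 2: the quadratic terms.}
Write
\[
v\otimes v=\sum_{q\in\cZ+\cZ}G^qe^{iNq\cdot x},\qquad G^q=\sum_{k+k'=q}\hat a^k\otimes\hat a^{k'} .
\]
Each $G^q$ is an amplitude whose only rate is $2$. For $q\ne0$, apply Lemma~\ref{lem:wkb} with $a^{\rm in}=0$ and $F=-\frac{\eps}{25\nu}D_q\cdot G^q$, so that $Fe^{iNq\cdot x}=-h\dv(G^qe^{iNq\cdot x})$. Let $z$ be the sum of the resulting wave packets. It is real, it satisfies $z(0)=0$, and its rates lie in
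\[
\Sigma_2=\{2\}\cup\{|q|^2/25:q\in\cZ+\cZ,\ q\ne0\}.
\]
By \eqref{eq:parity}, neither $0$ nor $1$ belongs to $\Sigma_2$.

It remains to treat $q=0$. Property 3 gives $\hat a^{-k}(\eps)=\hat a^k(-\eps)$, so $G^0=\sum_k\hat a^k\otimes\hat a^{-k}$ is even in $\eps$. Its leading term is $e^{-2\tau}$ times the matrix in \eqref{eq:nash}. Since $\dv(\chi^2I)$ is a gradient,
\[
\PP\dv G^0=e^{-2\tau}\phi+O(\eps^2)\quad\text{in }V^{s-1}.
\]
Define the mean flow
\[
z_0=-\frac h2(1-e^{-2\tau})\phi .
\]
Then $\cL z_0=-he^{-2\tau}\phi+O(\eps^4)$ in $H^{s-1}$. With $Z=z+z_0$, we conclude that
\begin{equation}\label{eq:Z}
\big\|\PP\big(\cL Z+h\dv(v\otimes v)\big)\big\|_{s-1}=O(\eps^4),\qquad Z(0)=0 .
\end{equation}

\emph{Step 3: the coefficients.}
Choose an integer $n_0\ge p+2$ that exceeds every power of $\tau$ occurring in $v$ and $z$. It does not depend on $U$ or $N$. The points $1$, $e^{-1}$, and $e^{-\mu}$ for $\mu\in\Sigma_2$ are distinct. Hermite interpolation gives a real polynomial $c(\zeta)=\sum_{j=0}^Jc_j\zeta^j$ such that
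\begin{itemize}
\item $c$ vanishes to order at least $n_0$ at $1$ and at $e^{-1}$;
\item $c-1$ vanishes to order at least $n_0$ at $e^{-\mu}$ for each $\mu\in\Sigma_2$.
\end{itemize}
In particular $\sum_jc_j=0$. For a function $y$ of $\tau$, let $\cF y=\sum_jc_jy(j)$. For $0\le n<n_0$,
\[
\cF(\tau^ne^{-\mu\tau})=(\zeta\partial_\zeta)^nc(\zeta)\big|_{\zeta=e^{-\mu}}
=\begin{cases}0,&\mu\in\{0,1\},\\[2pt] (\tau^ne^{-\mu\tau})|_{\tau=0},&\mu\in\Sigma_2.\end{cases}
\]
This gives the exact identities
\begin{equation}\label{eq:filter}
\cF v=0,\qquad \cF z=z(0)=0,\qquad \cF z_0=\tfrac h2\phi .
\end{equation}
Since $\cF$ annihilates polynomials of degree less than $n_0$, Taylor's theorem and \eqref{eq:Theta} also give
\begin{equation}\label{eq:filterU}
\|\cF U\|_s=O(h^{n_0})=O(\delta^2\eps^4).
\end{equation}

\emph{Step 4: the exact solution.}
Let $\tilde u=U+\delta v+\delta^2Z$ for $0\le t\le Jh$. Its residual $\rho$ in \eqref{eq:NS} satisfies
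\[
h\rho=\delta\,\PP\cL v+\delta^2\,\PP\big(\cL Z+h\dv(v\otimes v)\big)
+h\delta^3\,\PP\dv\big(v\otimes Z+Z\otimes v+\delta Z\otimes Z\big).
\]
In $V^{s-1}$, the first two terms are $O(\delta^2\eps^4)$ by \eqref{eq:v} and \eqref{eq:Z}. In the last term each derivative costs at most a factor $\eps^{-1}$, so it is $O(\delta^3\eps^{2-s})=O(\delta^2\eps^5)$. Hence $\|\rho\|_{s-1}=O(\delta^2\eps^2)$. The time interval has length $O(\eps^2)$, so together with \eqref{eq:init} and \eqref{eq:v} we obtain
\[
\|u_0-\tilde u(0)\|_s+\|\rho\|_{L^2(0,Jh;V^{s-1})}=O(\delta^2\eps^3).
\]
Also $\|\tilde u\|_{s+1}=O(1)$ because $p\ge s+1$, and thus $\int_0^{Jh}\|\tilde u\|_{s+1}^2\,dt=O(\eps^2)$. If $N\ge C\Theta^C$ with $C$ large, Lemma~\ref{lem:stab} applies. It gives $T_*(u_0)>Jh$ and $\|u-\tilde u\|_s=O(\delta^2\eps^3)$. By \eqref{eq:filter} and \eqref{eq:filterU},
\[
\sum_{j=0}^Jc_ju(jh)=\tfrac12\delta^2h\,\phi+O(\delta^2\eps^3)\quad\text{in }V^s .
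\]
Dividing by $\delta^2h/2$ proves the estimate. The left side belongs to $W(u_0)$ because $\sum_jc_j=0$.
\end{proof}

\section{Completeness Results}\label{sec:complete}

\subsection{Directions Not Reached by the Waves}

On the torus $\cV_0=\cV$, since $\psi=\sum_j\partial_j(\partial_j\Delta^{-1}\psi)$. In the no-slip case $\cV_0$ is not dense in $V$; for example, its elements have zero angular momentum. In this subsection we consider the no-slip case, and we let $\cN\subset V'$ be the space of functionals that vanish on $\cV_0$. We identify $V\subset H\subset V'$ as usual, and $\curl g$ denotes the matrix $(\partial_lg_i-\partial_ig_l)$.

We use the following case of \cite[Theorem 1.1]{CM}. On a bounded Lipschitz domain there is a finite dimensional space $\mathcal H\subset C^\infty(\overline\Omega)^d$ such that every curl free field in $H^{-1}(\Omega)^d$ belongs to $\nabla L^2(\Omega)+\mathcal H$.

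\begin{lemma}\label{lem:N}
The space $\cN$ is a finite dimensional subspace of $H$, and $\cN\cap V=\{0\}$.
\end{lemma}

\begin{proof}
Extend $g\in\cN$ to an element of $H^{-1}(\Omega)^d$. For $\theta\in C_c^\infty(\Omega)$ and $i\neq l$, let $\psi\in\cV$ have components $\psi_i=\partial_l\theta$ and $\psi_l=-\partial_i\theta$, with any other component zero. Testing $g$ against $\partial_j\psi$ gives $\partial_j\curl g=0$. Since $\Omega$ is connected, $\curl g$ is constant. Thus $g-Ex$ is curl free for a constant skew matrix $E$, and
\[
g=Ex+\nabla\pi+g_1,\qquad \pi\in L^2(\Omega),\quad g_1\in\mathcal H .
\]
The gradient vanishes on $V$, so the functional is represented by $\PP(Ex+g_1)$. This proves the first assertion.

If the representative $g\in H$ lies in $V$, the same test shows that its curl is constant. The constant is zero, because derivatives of $H_0^1$ functions have mean zero. A field in $H^1_0$ with zero curl and zero divergence vanishes.
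\end{proof}

The nonzero elements of $\cN$ are therefore too rough to be produced by a parabolic equation. This is what allows us to exclude them.

\begin{lemma}\label{lem:finite}
The set of $u_0\in V$ for which no nonzero element of $\cN$ vanishes on $W(u_0)$ is open and dense.
\end{lemma}

\begin{proof}
Let $\mathcal B\subset V$ be any nonempty open set on which $T_*>T$ for some $T>0$. For $u_0\in\mathcal B$, define
\[
\Gamma(u_0):\cN\to C[0,T],\qquad \Gamma(u_0)g=(u(\cdot)-u_0,g).
\]
By \eqref{eq:const}, the property in question is the injectivity of $\Gamma(u_0)$. The map $\Gamma$ is smooth by Lemma~\ref{lem:reg}, and $\cN$ is finite dimensional, so the property is open. For density, choose $u_0\in\mathcal B$ at which the rank of $\Gamma$ is maximal, say equal to $r$. We show that $\Gamma(u_0)$ is injective.

Suppose $\Gamma(u_0)g=0$, and choose $g_1,\dots,g_r$ whose images form a basis of the range. For $v_0\in V$, let $v$ solve
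\[
v'+\nu Av+B(u,v)+B(v,u)=0,\qquad v(0)=v_0 .
\]
For small $\lambda\neq0$, the images of $g_1,\dots,g_r,\lambda^{-1}g$ under $\Gamma(u_0+\lambda v_0)$ are linearly dependent. Letting $\lambda\to0$ shows that $(v(\cdot)-v_0,g)$ is in the range of $\Gamma(u_0)$. Thus, as $v_0$ varies, the functions $(v(\cdot),g)$ stay in one finite dimensional subspace of $C[0,T]$. Evaluations at positive times separate the elements of this subspace, so they span its dual. Hence there are $t_1,\dots,t_n\in(0,T]$ and real numbers $\gamma_1,\dots,\gamma_n$ such that
\begin{equation}\label{eq:dual}
(v_0,g)=\sum_{i=1}^n\gamma_i\,(v(t_i),g)\qquad\text{for all }v_0\in V.
\end{equation}

Let $\xi=\xi^i$ solve the adjoint problem
\[
-\xi'+\nu A\xi+\PP\Big(\sum_l\xi_l\nabla u_l-u\cdot\nabla\xi\Big)=0\quad\text{on }(0,t_i),\qquad \xi(t_i)=g\in H .
\]
The lower order term has $L^2$ norm at most $C\|u\|_2\|\xi\|_1$. Testing with $\xi$ and with $A\xi$ therefore gives
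\[
-\frac d{dt}\|\xi\|_j^2+\nu\|\xi\|_{j+1}^2\le C\|u\|_2^2\,\|\xi\|_j^2,\qquad j=0,1 .
\]
Recall that $u\in L^2(0,T;V^2)$. The estimate for $j=0$ bounds $\xi$ in $L^\infty(0,t_i;H)\cap L^2(0,t_i;V)$. The estimate for $j=1$, multiplied by $t_i-t$, then gives $t_i\|\xi(0)\|_1^2\le C\|g\|_0^2$. Applied to Galerkin approximations, these estimates yield a solution with $\xi^i(0)\in V$ and $(v(t_i),g)=(v_0,\xi^i(0))$. Now \eqref{eq:dual} gives $g=\sum_i\gamma_i\xi^i(0)\in V$, and so $g=0$ by Lemma~\ref{lem:N}.
\end{proof}

\subsection{Generic Initial Data}

\begin{theorem}\label{thm:generic}
Under the main assumption, in both the periodic and the no-slip case, the spanning initial velocities form a dense $G_\delta$ subset of $V^s$.
\end{theorem}

\begin{remark}
Some initial velocities must be excluded. Steady states are not spanning, and neither are initial velocities whose solutions retain a nontrivial spatial symmetry.
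\end{remark}

\begin{proof}
For $\phi\in V^s$ and $n\ge1$, let
\[
\mathcal G(\phi,n)=\{u_0\in V^s:\operatorname{dist}_{V^s}(\phi,W(u_0))<1/n\}.
\]
Membership in this set is witnessed by a finite linear combination of differences $u(t)-u_0$. By Lemma~\ref{lem:reg}, the same combination works for nearby initial velocities, so $\mathcal G(\phi,n)$ is open. Intersecting over $n$ and over a countable dense set of $\phi$ shows that the spanning initial velocities form a $G_\delta$ set.

Next we show that $\mathcal G(\phi,n)$ is dense when $\phi\in\cV_0$. Take any $u_0\in V^s$, with solution $u$, and let $U(t)=u(t_0+t)$ for a small $t_0>0$. Then $U(0)$ is as close to $u_0$ as we wish. By Lemma~\ref{lem:reg}, $U$ satisfies \eqref{eq:Theta} for some finite $\Theta$. Theorem~\ref{thm:extract} with $\eta=1$ gives
\[
U(0)+N^{-p}\beta_N[R]\in\mathcal G(\phi,n)\quad\text{for all large }N,
\]
and $\|N^{-p}\beta_N[R]\|_s\le CN^{-3}$. This proves density.

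Intersect the sets $\mathcal G(\phi,n)$ over $n$ and over a countable subset of $\cV_0$ that is dense in $\cV_0$ for the $V^s$ norm. By Baire's theorem, $\cV_0\subset W(u_0)$ for all $u_0$ in a dense $G_\delta$ set. This completes the periodic case. In the no-slip case, intersect also with the open dense set of Lemma~\ref{lem:finite}. For $u_0$ in the resulting dense set, a functional that vanishes on $W(u_0)$ lies in $\cN$ and is therefore zero. Hence $W(u_0)=V$.
\end{proof}

\subsection{An Explicit Perturbation on the Torus}

The waves \eqref{eq:beta} do not depend on the background solution. On the torus this allows a single perturbation to work for all smooth initial velocities.

Fix a real orthogonal Fourier basis of $H$, with elements $a\cos(\kappa\cdot x+\vartheta)$, where $\kappa\in\mathbb Z^d\setminus\{0\}$, $|a|=1$, and $a\cdot\kappa=0$. List its elements in a sequence $\phi_n=a_n\cos(\kappa_n\cdot x+\vartheta_n)$, $n\geq1$, in which each occurs infinitely often and $|\kappa_n|\le n$. Then $\phi_n=\dv R_n$, where
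\[
R_n=|\kappa_n|^{-2}(a_n\otimes\kappa_n+\kappa_n\otimes a_n)\sin(\kappa_n\cdot x+\vartheta_n).
\]
These fields are uniformly bounded, so in Section~\ref{sec:waves} we can use $\chi=1$ and one constant $\Lambda$ for all $n$. Define
\begin{equation}\label{eq:b}
b=\sum_{n\ge1}b_n,\qquad b_n=N_n^{-p}\,\beta_{N_n}[R_n],\qquad N_n=2^{n!} .
\end{equation}

\begin{theorem}\label{thm:explicit}
In the periodic case, the field $b$ belongs to $V^{s+2}$. For every $\nu>0$, every steady force $f\in\cV$, every $U_0\in\cV$, and every $\eta\ne0$, the initial velocity $U_0+\eta b$ is spanning in $V^s$.
\end{theorem}

\begin{remark}
No $C^\infty$ field $b$ can have this property, since we could then take $f=0$ and $U_0=-\eta b$. By increasing $s$, however, $b$ can be given any finite degree of smoothness.
\end{remark}

\begin{proof}
Since $|\kappa_n|\le N_n$, we have $\|b_n\|_j\le C_jN_n^{j-p}$ for every $j\geq0$, with $C_j$ independent of $n$. As $p=s+3$, the series \eqref{eq:b} converges in $V^{s+2}$.

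Let $u_0=U_0+\eta b$, and let $U^n$ be the solution with the smooth initial value $U_0+\eta\sum_{i<n}b_i$. These initial values are bounded in $V^{s+2}$. Hence the $U^n$ exist on a common interval $[0,T_0]$ and are uniformly bounded there in $V^{s+2}\subset W^{1,\infty}$. We use the standard energy estimate
\[
\frac d{dt}\|U\|_j\le C_j\|\nabla U\|_{L^\infty}\|U\|_j+\|f\|_j ;
\]
see \cite[Chapter 3]{MB}. It shows that $U^n$ is smooth on $[0,T_0]\times\mathbb T^d$, and that $\|U^n(t)\|_j\le C_jN_{n-1}^j$ for every $j$. The equation expresses time derivatives as polynomials in space derivatives, up to the projection $\PP$. Therefore, for each fixed $m$, condition \eqref{eq:Theta} holds for $U^n$ with $\Theta=\Theta_n=C'N_{n-1}^{C'}$, where $C'$ is independent of $n$. Since $N_n=N_{n-1}^n$,
\begin{equation}\label{eq:lac}
\Theta_n^C/N_n\to0\qquad\text{for every fixed }C.
\end{equation}
Moreover, for all large $n$,
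\[
\|u_0-U^n(0)-\eta b_n\|_s\le|\eta|\sum_{i>n}\|b_i\|_s\le C|\eta|N_{n+1}^{-3}\le N_n^{-2p-3}.
\]

Fix an element $\phi$ of the Fourier basis, and let $n\to\infty$ through the indices with $\phi_n=\phi$. The field $R_n$ is the same for all these indices, and so are the constants in Theorem~\ref{thm:extract}. That theorem, with $U=U^n$ and $N=N_n$, together with \eqref{eq:lac}, gives $\operatorname{dist}_{V^s}(\phi,W(u_0))=0$. Thus the closed subspace $W(u_0)$ contains the Fourier basis, and it equals $V^s$.
\end{proof}

\section{POD Eigenvalues and Pointwise Convergence of POD Projections}\label{sec:pod}

We now return to the question in the introduction.

\begin{corollary}\label{cor:pod}
Let $u_0$ be spanning, as in Theorem~\ref{thm:generic} or Theorem~\ref{thm:explicit}. Let $\cO$ be any window, let $\bar u\in V^s$, and let $w=u-\bar u$.
\begin{enumerate}
\item If $Y$ is a separable Hilbert space and $L:V^s\to Y$ is bounded with dense range, then all POD eigenvalues of $Lw\in L^2(\cO;Y)$ are nonzero.
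\item Let $X=V^j$ with $0\le j\le s$. The POD modes of $w$ computed in $X$ form an orthonormal basis of $X$, and their span is dense in $V^s$.
\item If $\Pi_r:V^s\to V^s$ are uniformly bounded projections onto the span of the first $r$ of these modes, then $\|\Pi_ry-y\|_s\to0$ for every $y\in V^s$.
\end{enumerate}
\end{corollary}

\begin{remark}
Item 3 covers the orthogonal projections, and also the Ritz projections of any bounded coercive form on $V^s$, as in \cite[Example 3]{LS}. The field $y$ need not be related to the data. For example, it can be a snapshot of a flow with another initial velocity, force, or viscosity.
\end{remark}

\begin{proof}
Suppose $(y,Lw(t))_Y=0$ for a.e.\ $t\in\cO$. The functional $g=(y,L\,\cdot)_Y$ is then constant along $u$ on $\cO$. By \eqref{eq:const}, it vanishes on $W(u_0)=V^s$. Since $L$ has dense range, $y=0$, and item 1 follows from \eqref{eq:ker}.

Taking $L$ to be the inclusion of $V^s$ in $X$ shows that $KK^*$ is injective, so the modes form an orthonormal basis of $X$. Taking $L$ to be the identity on $V^s$ verifies the hypothesis of Theorem~\ref{thm:LS} with $Y=V^s$, which gives item 3. Item 3 for the orthogonal projections gives the density in item 2.
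\end{proof}

A dense $G_\delta$ set can have probability zero. When $L$ consists of finitely many measurements, analyticity gives an almost sure statement as well.

\begin{theorem}\label{thm:as}
Under the main assumption, let $L:V^s\to\R^n$ be bounded and onto. There is an open dense set $\mathcal G_L\subset V^s$ such that, for $u_0\in\mathcal G_L$, all POD eigenvalues of $L(u-\bar u)$ are nonzero for every window and every $\bar u\in V^s$.

If $u_0$ is a random element of $V^s$ whose coordinates in some orthonormal basis are independent and have no atoms, then $u_0\in\mathcal G_L$ almost surely. In particular, this holds for every nondegenerate Gaussian distribution on $V^s$.
\end{theorem}

\begin{proof}
For rational $T>0$, define on the open set $\{T_*>T\}$ the function
\[
\Phi_T(u_0)=\det\int_0^TL(u(t)-u_0)\otimes L(u(t)-u_0)\,dt .
\]
It is real analytic by Lemma~\ref{lem:reg}. By \eqref{eq:const}, it is nonzero exactly when $LW(u_0)=\R^n$. Let $\mathcal G_L=\bigcup_T\{\Phi_T\neq0\}$. This set is open and contains every spanning initial velocity, so it is dense by Theorem~\ref{thm:generic}. For $u_0\in\mathcal G_L$, no functional $y\cdot L$ with $y\ne0$ vanishes on $W(u_0)$. The assertion about eigenvalues then follows from \eqref{eq:const} and \eqref{eq:ker}.

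It remains to show that the zero set of each $\Phi_T$ has probability zero. We use the usual argument for zero sets of analytic functions \cite{Mityagin}; see also \cite{AKSS}. Since $\Phi_T$ is nonzero on a dense subset of its domain, its Taylor series does not vanish identically at any point. At each zero, some finite order partial derivative in the coordinate directions is therefore nonzero. Hence the zero set is covered by the countably many Borel sets
\[
\{\partial^\gamma\Phi_T=0,\ \partial_j\partial^\gamma\Phi_T\ne0\},
\]
where $\gamma$ is a finitely supported multi-index. Such a set meets every line in the $j$th coordinate direction in isolated points, and so in a countable set. Conditioning on the other coordinates shows that it has probability zero.
\end{proof}

\section{Conclusions}

Under our main assumption, the hypothesis that all POD eigenvalues are nonzero holds for a Baire generic Navier--Stokes trajectory, including on domains where it fails for every Stokes trajectory. The pointwise convergence theorem of Locke and Singler therefore applies to such data, from one solution on an arbitrarily short window. On the torus, an explicit and arbitrarily small perturbation of any smooth initial velocity produces such a trajectory.

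These results are qualitative. They give no convergence rate for the POD projections, and the eigenvalues associated with the new directions can be extremely small. We have proved an almost sure statement only for finite rank $L$, and we do not know whether Gaussian initial velocities with a power law spectrum are almost surely spanning. We also do not know whether the POD operator is generically injective, which is the additional requirement in the stronger hypothesis of \cite{Singler}.

\appendix
\section{Regularity and Stability of Strong Solutions}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
We use Angenent's parameter argument \cite{Angenent}. By \eqref{eq:B}, the map
\[
(\lambda,u_0,u)\mapsto\big(u'+\lambda(\nu Au+B(u,u)-f),\ u(0)-u_0\big)
\]
is a continuous polynomial from $\R\times V^s\times E_T$ to $L^2(0,T;V^{s-1})\times V^s$. At $\lambda=1$ and a solution $u$, its derivative in $u$ is the linearized initial value problem. The lower order terms have norm at most $C\|u(t)\|_{s+1}$ as operators from $V^s$ to $V^{s-1}$, and this bound is square integrable in time. The Galerkin method and Gronwall's inequality show that the derivative is an isomorphism. The analytic implicit function theorem gives a solution in $E_T$ that is analytic in $(\lambda,u_0)$ nearby. By uniqueness it is $t\mapsto u(\lambda t)$, where $u$ is the solution with initial value $u_0$.

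Taking $\lambda=1$ proves the statements about $u_0$. Evaluating at $t=T$ proves analyticity in time with values in $V^s$. Differentiating in $\lambda$ gives $t^ju^{(j)}\in L^2(0,T;V^{s+1})$ for every $j$, so $u\in C^\infty((0,T_*);V^{s+1})$.

Finally, suppose $u\in C^\infty((0,T_*);H^n_{\rm loc})$ for some $n\ge2$. In the equation
\[
\nu\Delta\curl u=\curl\big(u'+\dv(u\otimes u)-f\big),
\]
the right side is smooth in time with values in $H^{n-2}_{\rm loc}$. Interior elliptic regularity and $\dv u=0$ give $u\in C^\infty((0,T_*);H^{n+1}_{\rm loc})$. Smoothness follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
The difference $y=u-\tilde u$ solves
\[
y'+\nu Ay+B(\tilde u,y)+B(y,\tilde u)+B(y,y)=-\rho .
\]
The $V^s$ energy identity, \eqref{eq:B}, and Young's inequality give
\[
\frac d{dt}\|y\|_s^2\le C\big(\|\tilde u\|_{s+1}^2\|y\|_s^2+\|y\|_s^6+\|\rho\|_{s-1}^2\big).
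\]
As long as $\|y\|_s\le1$, Gronwall's inequality yields $\|y\|_s\le C\mathcal E$. Choose $c$ so that $Cc\le1/2$. By continuity, the bound holds wherever $u$ exists in $[0,T]$, and hence $T_*(u_0)>T$.
\end{proof}

\end{document}
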